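# OPTIMALITY CONDITIONS FOR MULTILEVEL PROGRAMMING PROBLEMS WITH DISCONTINUOUS VALUE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract**

Ye and Zhu proved a Kuhn-Tucker rule for partially calm bilevel programs whose lower level satisfies the Mangasarian-Fromovitz condition. These hypotheses can fail even for linear data if the follower has integer variables or has followers of his own. We give two multiplier rules for optimistic programs with any number of levels, $C^1$ data and compact decision sets for the followers. The first assumes that certain nested penalty functions are exact at the solution. For two levels it yields the conclusion of Ye and Zhu under strictly weaker hypotheses. The second replaces calmness by a rank condition. It is equivalent to the absence of first order descent directions, and it also applies when the leader's infimum is not attained. The rank condition holds for every bounded mixed-integer linear hierarchy. For such problems the second rule is therefore necessary without any constraint qualification, and it is sufficient for local optimality if the leader's objective is pseudoconvex.

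**Key words:** optimality conditions, multilevel programming, mixed-integer programming, calmness, constraint qualification

## 1 Introduction

Consider $k\ge 2$ players who move one after another. Player $j$ observes $w_{<j}=(w_1,\dots,w_{j-1})$ and selects $w_j\in Y_j\subset R^{n_j}$. He minimizes $f_j(w)$, where $w=(w_1,\dots,w_k)$, subject to $g_j(w)\le0$ and to optimal play by the later players, who break ties in his favour. Player 1 is the leader and the others are followers. Formally, put $G_{k+1}=Y=Y_1\times\dots\times Y_k$ and define backwards

$$
\begin{aligned}
\Phi_j&=\{w\in G_{j+1}: g_j(w)\le 0\},\\
V_j(u)&=\inf\{f_j(w): w\in\Phi_j,\ w_{<j}=u\},\\
G_j&=\{w\in\Phi_j: f_j(w)=V_j(w_{<j})\}.
\end{aligned}
$$

The *multilevel programming problem* is

$$\text{MLPP}\qquad \min f_1(w)\quad\text{s.t.}\quad w\in\Phi_1 .$$

We write $x$ for $w_1$ and assume throughout:

**(A1)** All $f_j,g_j$ are $C^1$, the set $Y_1$ is closed, and $Y_2,\dots,Y_k$ are compact.

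The sets $Y_j$ may be discrete. The set $\Phi_1$ need not be closed, and the infimum need not be attained (Moore and Bard [13]). We call $\bar w\in\operatorname{cl}\Phi_1$ a *limiting local solution* if $f_1\ge f_1(\bar w)$ on $\Phi_1$ near $\bar w$. It is a local solution if also $\bar w\in\Phi_1$.

For $k=2$ we write $(x,y),F,f,g,V$ for $w,f_1,f_2,g_2,V_2$. The problem is *partially calm* at a solution if, for some $\mu>0$, that point locally minimizes $F+\mu(f-V)$ subject to the remaining constraints. Ye and Zhu [20, Theorem 4.3] derived a Kuhn-Tucker rule from three hypotheses: partial calmness, the Mangasarian-Fromovitz condition (MFCQ) at every lower level solution, and MFCQ for $g$ in $(x,y)$. The second hypothesis serves to make $V$ Lipschitz.

Their theorem has been refined in several ways. Dempe, Dutta and Mordukhovich [5] used limiting subgradients, and Hai, Lara and Mordukhovich [9] used regular subgradients. Ye [19] introduced qualifications of Abadie type, and Ye and Zhu [21] added the follower's first order conditions as constraints. Bai and Ye [1] need calmness and Lipschitz continuity of $V$ only in one direction. Mehlitz and Minchenko [12] obtained criteria for Lipschitz continuity and partial calmness from a relaxed constant positive linear dependence condition. Discrete followers are studied in [6] and [7], and linear three-level problems by Bard [2]. We know of no multiplier rule that allows any number of levels with discontinuous value functions at each of them.

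This paper gives two extensions of the theorem of Ye and Zhu.

1. Theorem 4.1 is a Kuhn-Tucker rule for $k$ levels under a condition that we call penalty calmness. For $k=2$ it contains [20, Theorem 4.3]. It also applies to problems that are not partially calm and have a discontinuous $V$ (Example 5.1).
2. Theorem 4.2 treats continuous and discrete variables under a rank condition, with no calmness and no MFCQ. It gives a finite family of multiplier rules that is equivalent to first order stationarity, including at points outside $\Phi_1$. From three levels on, such a rule may need multipliers at points that are not feasible for the follower concerned (Example 5.2).

The rank condition is automatic for bounded mixed-integer linear hierarchies (Theorem 6.1). This extends the linear case [20, Theorem 6.2] to integer variables and any number of levels, and Theorem 7.1 supplies a converse.

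Several of the tools are borrowed. Polak and Royset [14] replaced an inner value function by an exactly penalized one in minmax problems. Fritz John multipliers at competing points occur in generalized semi-infinite programming [8], [11]. Bolusani and Ralphs [3] bound mixed-integer value functions by dual functions. Our rank condition is a weakening of those of Janin [10] and of Qi and Wei [15]. Applying such a condition to the follower's objective together with his constraints is an idea found in [12].

## 2 Nonsmooth analysis background

We denote by $\partial$ the limiting subdifferential and by $\partial^c=\operatorname{co}\partial$ the Clarke generalized gradient of a locally Lipschitz function. The limiting normal cone and the contingent cone are $N_C$ and $T_C$. The set $\operatorname{cone}A$ is the convex cone generated by $A\cup\{0\}$, and $a^+$ is the componentwise positive part of $a$.

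**Proposition 2.1** *Let $\varphi,\psi$ be locally Lipschitz and let $C$ be closed.*

(a) [4, Section 2.3] *For real $a,b$ one has $\partial^c(a\varphi+b\psi)\subset a\,\partial^c\varphi+b\,\partial^c\psi$. The generalized gradient of a maximum of finitely many $C^1$ functions is the convex hull of the active gradients.*

(b) [17, Theorem 8.15], [4, Proposition 2.4.3] *If $w$ locally minimizes $\varphi$ on $C$, then $0\in\partial\varphi(w)+N_C(w)$. Moreover, $w$ is an unconstrained local minimizer of $\varphi+M\operatorname{dist}(\cdot,C)$ for large $M$.*

(c) [17, 10.10 and 10.13] *If $C$ is compact, then $W(u)=\min_{v\in C}\varphi(u,v)$ is locally Lipschitz. Each $\xi\in\partial W(u)$ satisfies $(\xi,0)\in\partial\varphi(u,v)+\{0\}\times N_C(v)$ for some minimizer $v$.*

(d) [17, 6.5 and 6.11] *If $\langle a,d\rangle\ge0$ for all $d\in T_C(w)$, then some $C^1$ function with gradient $a$ at $w$ has a local minimum on $C$ at $w$.*

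A *circuit* of a finite family of vectors is a minimal subfamily whose convex hull contains $0$. Its *weights* are the coefficients of the corresponding linear relation. They are positive and unique up to scale, and every proper subfamily of a circuit is linearly independent. Every nonnegative linear relation is a sum of relations supported on circuits.

## 3 The followers' problems

### 3.1 Penalized value functions

Given positive numbers $\rho_1,\dots,\rho_k$, put $\psi_{k+1}=0$ and define backwards

$$e_j=\psi_{j+1}+\|g_j^+\|_1,\qquad \varphi_j=f_j+\rho_je_j,$$

and, for $j\ge2$, with $Y_{\ge j}=Y_j\times\dots\times Y_k$,

$$W_j(u)=\min_{v\in Y_{\ge j}}\varphi_j(u,v),\qquad \psi_j(w)=\varphi_j(w)-W_j(w_{<j})+e_j(w).\tag{1}$$

All these functions are locally Lipschitz, and $0\le e_j\le\psi_j$ on $Y$.

Let $S_j(u)=\{v:(u,v)\in G_j\}$. We say that player $j$ is *exactly penalized over $x$* if the set of minimizers in (1) equals $S_j(u)$ whenever $u_1=x$ and $S_j(u)\ne\emptyset$.

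Let $A_j(w)$ be the cone generated by the gradients of the active components of $g_j$ at $w$. The multiplier sets are defined by $K_k=A_k$ and

$$
\begin{aligned}
D_j(u)&=\{\xi:(\xi,0)\in\nabla f_j(u,v)+K_j(u,v)+\{0\}\times N_{Y_{\ge j}}(v)\text{ for some }v\in S_j(u)\},\\
K_{j-1}(w)&=A_{j-1}(w)+K_j(w)+\operatorname{cone}\{\nabla f_j(w)-(\xi,0):\xi\in D_j(w_{<j})\}.
\end{aligned}
$$

They do not depend on the penalty parameters.

**Proposition 3.1** *Fix $x$ and consider points $w\in Y$ with $w_1=x$.*

(a) *Let $j\ge2$ and let all players after $j$ be exactly penalized over $x$. Then $e_j(w)=0$ if and only if $w\in\Phi_j$, and $\psi_j(w)=0$ implies $w\in G_j$. The converse of this implication holds if player $j$ is also exactly penalized over $x$.*

(b) *If all followers are exactly penalized over $x$, then*

$$\partial^ce_j(w)\subset K_j(w)\quad(w\in\Phi_j),\qquad \partial^cW_j(w_{<j})\subset\operatorname{co}D_j(w_{<j})\quad(w\in G_j,\ j\ge2).$$

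**Proof.** Both parts follow by backward induction.

(a) We have $e_j(w)=0$ exactly when $\psi_{j+1}(w)=0$ and $g_j(w)\le0$, that is, when $w\in\Phi_j$. Thus $\psi_j(w)=0$ means that $w\in\Phi_j$ and that $w$ attains the minimum in (1). Since $\varphi_j=f_j$ on $\Phi_j$, this implies $w\in G_j$. Exact penalization gives the converse.

(b) The inclusion for $e_k$ follows from Proposition 2.1(a). Assume the inclusion for $e_j$, and let $w\in G_j$. The minimizers in (1) at $w_{<j}$ belong to $S_j(w_{<j})$. Hence Proposition 2.1(c) gives $\partial W_j(w_{<j})\subset D_j(w_{<j})$, and we take convex hulls. For $w\in\Phi_{j-1}$, apply Proposition 2.1(a) to

$$e_{j-1}=\|g_{j-1}^+\|_1+(\rho_j+1)e_j+f_j-W_j.\tag{2}$$

This gives the inclusion for $e_{j-1}$. ∎

### 3.2 A nonlinear transposition theorem

A *system* at a point is a finite family of $C^1$ functions vanishing there, each marked *weak* or *strict*. A solution of the system is a point at which the weak members are $\le0$ and the strict members are $<0$.

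Consider a system $(h_i(u,v))$ at the origin, with parameter $u$ and unknown $v$. Its circuits are those of the vectors $\nabla_vh_i(0,0)$. We call a circuit $J$ *flat* if it has a member $p$ with the following property: the vectors $\nabla_vh_i(u,v)$, $i\in J$, are linearly dependent at all points near the origin at which $h_i=0$ for every $i\in J\setminus\{p\}$. We then scale its weights $\pi_i$ so that $\pi_p=1$.

For example, a circuit is flat if its members are affine, or if it has $\dim v+1$ members. The next lemma extends Motzkin's transposition theorem to systems with flat circuits.

**Lemma 3.1** *Suppose that every circuit is flat. For each circuit $J$ there is a $C^1$ function $R_J(u)$ with*

$$R_J(0)=0,\qquad\nabla R_J(0)=\sum_{i\in J}\pi_i\nabla_uh_i(0,0)\tag{3}$$

*such that the following holds. Let $\delta>0$ be small, and let $u$ lie in a sufficiently small neighbourhood of $0$, depending on $\delta$. Then the system has a solution with $|v|<\delta$ if and only if*

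$$R_J(u)\le0\ \text{ for every circuit }J,\ \text{ with strict inequality if }J\text{ has a strict member.}\tag{4}$$

**Proof.** Step 1. Fix $J$. The vectors $\nabla_vh_i(0,0)$, $i\in J\setminus\{p\}$, are independent. We can therefore use $C^1$ coordinates $(u,a,s)$, ranging over a box, in which $a=(h_i)_{i\in J\setminus\{p\}}$. Write $h_p=\Psi(u,a,s)$.

At the origin $\partial\Psi/\partial a_i=-\pi_i<0$. Flatness says that $\partial\Psi/\partial s=0$ when $a=0$. Hence $R_J(u):=\Psi(u,0,s)$ does not depend on $s$, and the chain rule gives (3). The mean value theorem in $a$ shows that near the origin

$$R_J(u)=\sum_{i\in J}c_i\,h_i(u,v),\qquad 0<c_i\le C,\tag{5}$$

where the $c_i$ depend on $(u,v)$ and $C$ does not. So (4) is necessary for solvability.

Step 2. There are finitely many index sets $I$. By continuity there are $\eta,\delta_0>0$ such that, for $|u|,|v|\le\delta_0$, (5) holds and the following is true: if $\operatorname{co}\{\nabla_vh_i(u,v):i\in I\}$ contains a vector of norm at most $\eta$, then $I$ contains a circuit.

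Let $\delta\le\delta_0$. Take $|u|\le\delta_0$ so small that $h_i(u,0)<\eta\delta/2$ for all $i$, and assume (4). Choose $\varepsilon\in(0,\eta\delta/2)$ such that $R_J(u)<-C|J|\varepsilon$ for every circuit $J$ with a strict member. Put $\varepsilon_i=\varepsilon$ for strict members and $\varepsilon_i=0$ for weak ones, and let

$$\theta(v)=\max\Big\{0,\ \max_i\,(h_i(u,v)+\varepsilon_i)\Big\}.$$

Let $v$ minimize $\theta(v)+\eta|v|$ over $|v|\le\delta$. Since $\theta(0)<\eta\delta$, we have $|v|<\delta$.

Suppose that $\theta(v)>0$. By Proposition 2.1, some convex combination of the active gradients has norm at most $\eta$. So the active indices contain a circuit $J$, and $h_i(u,v)>-\varepsilon_i$ for $i\in J$. By (5), $R_J(u)>0$ if all members of $J$ are weak, and $R_J(u)>-C|J|\varepsilon$ otherwise. Both are impossible. Thus $\theta(v)=0$, and $v$ solves the system. ∎

### 3.3 Local description of the feasible sets

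Fix $\bar w\in\operatorname{cl}\Phi_1$ and put $\bar x=\bar w_1$. In this subsection each variable is either continuous or discrete, and the bounds on continuous variables are written as constraints:

**(A2)** There is a coordinate subspace $E$ such that $Y$ coincides with $w+E$ near every $w\in\Phi_k$ with $w_1=\bar x$.

Under (A2), systems at $w$ are defined on $w+E$, and gradients are taken with respect to the continuous variables.

For the relevant points $w\in\operatorname{cl}\Phi_j$ we construct a finite family $\mathcal S_j(w)$ of systems at $w$ such that

$$\text{near }w,\ \ \Phi_j\text{ is the union of the solution sets of the systems in }\mathcal S_j(w).\tag{6}$$

The family $\mathcal S_k(w)$ has one system. It consists of the active components of $g_k$, all weak.

Now let $j\ge2$ and $w\in\operatorname{cl}\Phi_{j-1}$ with $w_1=\bar x$. A *rival* of $w$ for player $j$ is a point

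$$w'\in\operatorname{cl}\Phi_j\quad\text{with}\quad w'_{<j}=w_{<j},\quad f_j(w')\le f_j(w).$$

The rivals form a compact set containing $w$. If $\Phi_j$ is closed and $w\in G_j$, they are just the optimal responses to $w_{<j}$.

Let $w'$ be a rival and let $\sigma'\in\mathcal S_j(w')$. If $f_j(w')=f_j(w)$, add to $\sigma'$ the strict member $f_j-\tau$, where $\tau$ is a parameter near $f_j(w)$. If $f_j(w')<f_j(w)$, add nothing. The result is the *test system* of $(w',\sigma')$. Its unknowns are the continuous variables of players $j,\dots,k$, and its parameters are $\tau$ and the earlier continuous variables.

Each flat circuit $J$ of the test system defines a *cut*, namely the function

$$h(\tilde w)=-R_J(\tilde w_{<j},f_j(\tilde w))\qquad(\tilde w\text{ near }w).$$

We mark the cut weak if $J$ has a strict member, and strict otherwise.

Let $\alpha$ be the weight of $f_j-\tau$ in $J$, with $\alpha=0$ if that member is absent. Let $\pi_i$ be the weights of the other members $h_i$ of $J$. By (3),

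$$\nabla h(w)=\alpha\nabla f_j(w)-\Big[\alpha\nabla f_j(w')+\sum_i\pi_i\nabla h_i(w')\Big].\tag{7}$$

The components of the bracket that belong to players $j,\dots,k$ vanish. Thus $(\alpha,\pi)$ is an extreme Fritz John multiplier at the rival. Formula (7) expresses the gradient of every cut, recursively, through first derivatives of the data.

**Proposition 3.2** *Suppose that (6) holds at level $j$ at every rival of $w$, and that all circuits of all the test systems are flat. Then there is a finite set $\mathcal R$ of rivals such that (6) holds at level $j-1$ at $w$, with $\mathcal S_{j-1}(w)$ defined as follows. Its systems are all those obtained by joining*

- *one system from $\mathcal S_j(w)$,*
- *the active components of $g_{j-1}$, marked weak, and*
- *one cut for each pair $(w',\sigma')$ with $w'\in\mathcal R$ and $\sigma'\in\mathcal S_j(w')$.*

*Any larger finite set of rivals may be used. Pairs that offer the same list of cuts need be counted only once.*

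**Proof.** Around each rival $w'$ take an open product neighbourhood so small that (6) and Lemma 3.1 apply there to its finitely many test systems. If $f_j(w')<f_j(w)$, also require the supremum of $f_j$ on the neighbourhood to be less than $f_j(w)$. Choose a finite set $\mathcal R$ whose neighbourhoods cover all rivals.

A point $\tilde w\in\Phi_j$ fails to lie in $G_j$ exactly when some $w''\in\Phi_j$ satisfies

$$w''_{<j}=\tilde w_{<j},\qquad f_j(w'')<f_j(\tilde w).$$

As $\tilde w\to w$, such points $w''$ stay bounded by (A1), and their cluster points are rivals. So for $\tilde w$ near $w$ they all lie in the chosen neighbourhoods.

Hence a point $\tilde w\in\Phi_j$ near $w$ lies in $G_j$ if and only if none of the chosen test systems is solvable in its neighbourhood at the parameter $(\tilde w_{<j},f_j(\tilde w))$. By Lemma 3.1, a test system is unsolvable if and only if one of its circuits violates (4). This says that $\tilde w$ satisfies one of its cuts.

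Distributing the intersections over the unions, and adding $g_{j-1}\le0$, gives (6). The argument applies to any larger finite $\mathcal R$, and a repeated list of cuts only repeats a condition. ∎

**Definition 3.1** The point $\bar w$ is *regular* if (A2) holds and

(i) all circuits of the test systems met in this recursive construction of $\mathcal S_1(\bar w)$ are flat, and

(ii) all circuits of the systems in $\mathcal S_1(\bar w)$ are flat, with all continuous variables taken as unknowns.

The choices made in the construction are regarded as fixed. The definition involves only $\bar w$, its rivals, their rivals, and so on.

## 4 Necessary optimality conditions for MLPP

We begin with the rule based on calmness.

**Definition 4.1** MLPP is *penalty calm* at $\bar w\in\Phi_1$ if, for some $\rho_1,\dots,\rho_k>0$, every follower is exactly penalized over $\bar x=\bar w_1$ and $\bar w$ locally minimizes $\varphi_1$ on $Y$.

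**Theorem 4.1** *Assume* (A1). *If MLPP is penalty calm at a local solution $\bar w$, then*

$$0\in\nabla f_1(\bar w)+K_1(\bar w)+N_Y(\bar w).\tag{8}$$

*In particular, let $k=2$ and let $g_1$ be absent. Then there exist $s>0$ and $r\ge0$, and at most $n_1+1$ points $y_i\in S_2(\bar x)$ with multipliers $\pi_i\ge0$ and weights $\lambda_i\ge0$, $\sum_i\lambda_i=1$, such that*

$$
\begin{aligned}
&0\in\nabla_xF+\nabla_xg^\top r+s\Big[\nabla_xf-\sum_i\lambda_i\big(\nabla_xf(\bar x,y_i)+\nabla_xg(\bar x,y_i)^\top\pi_i\big)\Big]+N_{Y_1}(\bar x),\\
&0\in\nabla_yF+\nabla_yg^\top r+s\nabla_yf+N_{Y_2}(\bar y),\qquad\langle r,g\rangle=0,\\
&0\in\nabla_yf(\bar x,y_i)+\nabla_yg(\bar x,y_i)^\top\pi_i+N_{Y_2}(y_i),\qquad\langle\pi_i,g(\bar x,y_i)\rangle=0.
\end{aligned}\tag{9}
$$

*Functions without arguments are evaluated at $(\bar x,\bar y)$.*

**Proof.** Proposition 2.1(b) gives $0\in\nabla f_1(\bar w)+\rho_1\partial^ce_1(\bar w)+N_Y(\bar w)$. Now (8) follows from Proposition 3.1(b). For $k=2$, (2) shows more precisely that

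$$\partial^ce_1(\bar w)\subset A_2(\bar w)+\nabla f(\bar w)-\operatorname{co}D_2(\bar x)\times\{0\}.$$

Carathéodory's theorem gives (9) with $s=\rho_1$. ∎

The next proposition compares penalty calmness with partial calmness. It uses only a lower estimate of $V_2$, so no continuity of $V_2$ is required.

**Proposition 4.1** *Let $\bar w\in\Phi_1$ and $\Omega=\{w\in\Phi_2:g_1(w)\le0\}$. Suppose that, for some $\rho_2,\dots,\rho_k$,*

(i) *player 2 is exactly penalized over $\bar x$, and players $3,\dots,k$ are exactly penalized over every $x$ near $\bar x$;*

(ii) *$\bar w$ locally minimizes $f_1+\mu(f_2-V_2)$ on $\Omega$ for some $\mu>0$;*

(iii) *there is $\kappa$ such that $\operatorname{dist}(w,\Omega)\le\kappa\,(e_2(w)+\|g_1(w)^+\|_1)$ for $w\in Y$ near $\bar w$.*

*Then MLPP is penalty calm at $\bar w$.*

**Proof.** By (i) and Proposition 3.1(a), we have $W_2\le V_2$ near $\bar x$, with equality at $\bar x$. By (ii), $\bar w$ therefore locally minimizes the Lipschitz function $f_1+\mu(f_2-W_2)$ on $\Omega$. By (iii) and Proposition 2.1(b), for large $M$ it locally minimizes

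$$f_1+\mu(f_2-W_2)+M(e_2+\|g_1^+\|_1)$$

on $Y$. On $Y$, both $f_2-W_2$ and $e_2+\|g_1^+\|_1$ are at most $e_1$, and all three vanish at $\bar w$. So we may take $\rho_1=\mu+M$. ∎

**Remark 4.1** Theorem 4.1 contains [20, Theorem 4.3]. The compactness hypothesis (H) on which that theorem rests allows $Y_2$ to be cut down to a large ball. Condition (ii) is partial calmness, and (iii) follows from MFCQ in $(x,y)$ by Robinson's error bound [16].

For (i) it is enough that the follower's problem at the single parameter $\bar x$ be calm at each of its solutions. MFCQ implies this [4, Section 6.4]. Indeed, calmness and compactness give one $\rho$ such that $f(\bar x,\cdot)+\rho\|g(\bar x,\cdot)^+\|_1\ge V(\bar x)$ on a neighbourhood of $S_2(\bar x)$ in $Y_2$. On the compact remainder of $Y_2$ this inequality holds for all large $\rho$. Any still larger $\rho_2$ is exact.

We now drop calmness altogether.

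**Theorem 4.2** *Assume* (A1), *and let $\bar w\in\operatorname{cl}\Phi_1$ be regular. The following are equivalent.*

(a) *$\langle\nabla f_1(\bar w),d\rangle\ge0$ for every $d\in T_{\operatorname{cl}\Phi_1}(\bar w)$.*

(b) *For every $\sigma\in\mathcal S_1(\bar w)$ there exist $\lambda\in\{0,1\}$ and $r_h\ge0$ such that*

$$0=\lambda\nabla f_1(\bar w)+\sum_{h\in\sigma}r_h\nabla h(\bar w),\tag{10}$$

*where, if $\lambda=0$, some strict member $h$ has $r_h>0$.*

*In particular,* (b) *holds if $\bar w$ is a limiting local solution. The case $\lambda=0$ cannot occur for a system that has solutions arbitrarily close to $\bar w$, and there is at least one such system.*

**Proof.** We start with the last assertion. If $\lambda=0$, then (10) is a nonnegative relation whose support contains a strict member. So some circuit of $\sigma$ has a strict member. There is no parameter here, so $R_J=0$, and Lemma 3.1 shows that $\sigma$ has no solution near $\bar w$. On the other hand, $\bar w\in\operatorname{cl}\Phi_1$ and $\mathcal S_1(\bar w)$ is finite. By (6), some system has solutions arbitrarily close to $\bar w$.

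Assume (b), and let $d\in T_{\operatorname{cl}\Phi_1}(\bar w)$. Then $d=\lim(w^n-\bar w)/t_n$ with $t_n\downarrow0$ and $w^n\in\Phi_1$. By (6) we may assume that all $w^n$ solve the same system $\sigma$. Hence $\langle\nabla h(\bar w),d\rangle\le0$ for all $h\in\sigma$, and $\lambda=1$ for this system. Now (10) gives (a).

Assume (a). By Proposition 2.1(d) there is a $C^1$ function $\tilde f$ with $\nabla\tilde f(\bar w)=\nabla f_1(\bar w)$ that has a local minimum on $\operatorname{cl}\Phi_1$ at $\bar w$. Given $\sigma$, add to it the strict member $\tilde f-\tilde f(\bar w)$. By (6), the enlarged system has no solution near $\bar w$.

Suppose that none of its circuits has a strict member. Then they are all circuits of $\sigma$, so they are flat and satisfy (4). Lemma 3.1 would give solutions in every neighbourhood of $\bar w$, a contradiction. Hence some circuit has a strict member, and its weights, suitably scaled, satisfy (10).

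Finally, a limiting local solution satisfies (a). ∎

**Remark 4.2** Let $k=2$, let $g_1$ be absent, and let $\bar w$ be a regular local solution. The rivals are the lower level solutions, and the weak cuts correspond to the vertices of their Kuhn-Tucker multiplier sets. Since $\bar w$ itself solves one of the systems, every chosen rival offers a weak cut. By (7), Theorem 4.2 gives (9), with $s\ge0$, for *every* prescribed choice of one vertex $\pi_i$ at each chosen rival.

**Remark 4.3** For $k=2$, regularity can be checked from first derivatives in the following case. Assume (A2), and suppose that

- there are finitely many rivals,
- every circuit of a test system has $m+1$ members, where $m$ is the number of the follower's continuous variables, and
- in each system of $\mathcal S_1(\bar w)$, the members other than the cut supplied by the rival $\bar w$ have linearly independent gradients.

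The circuits of the test systems are then flat. By (7), the only circuit of a final system consists of the cut supplied by $\bar w$ and the constraints that generate it. By (5), that cut vanishes wherever those constraints vanish, so this circuit is flat too.

The test does not require lower level MFCQ. It holds, for instance, at the point $(19,14)$ of the example in [20, Section 6.2], where the follower has a single feasible point.

## 5 Illustrative examples

**Example 5.1** Let $k=2$, $Y_1=R^2$ and $Y_2=\{(0,0),(1,0),(0,1)\}$, with

$$F=x_1,\qquad f=x_1y_2-x_2y_1,\qquad g=x_2+y_2-1.$$

For $x$ near $0$, the response $\bar y=(0,0)$ is optimal exactly when $x_2\le0\le x_1$. So $(0,\bar y)$ is a local solution.

At $x=(-t,t^2)$, with $t>0$ small, we have $V(x)=-t^2$. Thus at $(x,\bar y)$

$$F+\mu(f-V)=-t+\mu t^2<0,$$

and the problem is not partially calm. Moreover, $V$ is discontinuous at every point $(-t,0)$ with $t>0$.

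The follower is exactly penalized over $0$ for any $\rho_2$, and near the solution

$$e_1(x,\bar y)=\max\{0,\ x_2,\ -x_1-\rho_2x_2^+\}.$$

Hence $x_1+(1+\rho_2)e_1\ge0$, and the problem is penalty calm. System (9) holds with $s=1$, $r=0$ and the single point $(0,1)$ with multiplier $0$.

**Example 5.2** Let $k=3$ and $w=(x,y,z)\in R\times\{0,1\}\times\{0,1\}$, with

$$f_1=-x,\qquad f_2=y+2z,\qquad f_3=-z,\qquad g_3=x+y+z-2.$$

For $|x|<1$ the last player takes $z=1$, except when $y=1$ and $x>0$. The followers therefore respond with $(y,z)=(0,1)$ for $x\le0$ and with $(1,0)$ for $x>0$. So $\bar w=(0,0,1)$ is a local solution.

No constraint is active at $\bar w$, and both followers have unique solutions there. Every element of $K_1(\bar w)+N_Y(\bar w)$ has zero $x$-component, so (8) is false.

Yet both followers are exactly penalized over $\bar x=0$ if $\rho_2>2$. Conditions (ii) and (iii) of Proposition 4.1 also hold, because near $\bar w$ we have $Y=\Omega$, and $f_2-V_2=1$ when $x>0$. Thus the neighbourhood requirement in (i), which is unnecessary for player 2, cannot be removed for player 3.

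Theorem 4.2 does apply. The point $w'=(0,1,0)$ is infeasible for player 2, but it lies in $\operatorname{cl}\Phi_2$ and is a rival of $\bar w$. Its own rival $(0,1,1)$ supplies the strict cut $-x<0$ at $w'$. This in turn supplies the weak cut $x\le0$ at $\bar w$. For the system containing that cut, (10) reads $-1+r=0$.

## 6 The minmax problem and the mixed-integer linear problem

### 6.1 Minmax problem

**Proposition 6.1** *Suppose that $f_{j+1}=-f_j$ for all $j<k$ and that there are no constraints $g_j$. Then MLPP is penalty calm at every global solution.*

**Proof.** Choose $1\le\rho_k<\dots<\rho_1$. We show by backward induction, for $j\ge2$, that player $j$ always has a solution, is exactly penalized, and satisfies $W_j=V_j$ and $|f_j-V_j|\le\rho_j\psi_j$ on $Y$.

This is clear for $j=k$. If it holds for $j+1$, then on $Y$

$$\varphi_j\ge-V_{j+1}+(\rho_j-\rho_{j+1})\psi_{j+1},$$

with equality on $\Phi_j$. Every $(w_1,\dots,w_j)$ extends to a point of $\Phi_j$. For $j\ge2$ the minimizers in (1) therefore lie in $\Phi_j$, where $\varphi_j=f_j$. So they are exactly the solutions of player $j$. Also

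$$|f_j-W_j|\le(\varphi_j-W_j)+\rho_je_j\le\rho_j\psi_j .$$

For $j=1$ the first inequality shows that a global solution minimizes $\varphi_1$ on $Y$. ∎

### 6.2 The mixed-integer linear problem

Call MLPP *mixed-integer affine* if each $Y_j$ is the product of a finite set and a polytope, and if $f_2,\dots,f_k$ and $g_1,\dots,g_k$ are affine in the continuous variables once the discrete ones are fixed. The leader's objective may be any $C^1$ function, and every constraint may involve all variables. This class contains all bounded mixed-integer linear hierarchies.

To obtain (A2), write the inequalities of the polytopes into $g_k$ and replace the polytopes by larger boxes. This changes none of the sets $\Phi_j$.

**Theorem 6.1** *For a mixed-integer affine MLPP written in this way, with any number of levels, every point of $\operatorname{cl}\Phi_1$ is regular. Consequently, condition* (b) *of Theorem 4.2 holds at every limiting local solution, without any constraint qualification.*

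**Proof.** A circuit of affine functions is flat, and for such a circuit $R_J=\sum_{i\in J}\pi_ih_i$ is affine. By backward induction all cuts are affine, so all circuits are flat. ∎

The same induction shows that only finitely many affine functions occur. The choice of $\mathcal R$ is therefore explicit: keep one rival for each possible list of cuts. If $\Phi_1\ne\emptyset$, a limiting solution always exists, since $\operatorname{cl}\Phi_1$ is compact.

Example 5.2 shows that the simpler rule (8) can fail for linear data. The next result shows that in this class such a failure requires one of $G_3,\dots,G_k$ not to be closed.

**Proposition 6.2** *If MLPP is mixed-integer affine and $G_3,\dots,G_k$ are closed, then it is penalty calm at every local solution $\bar w$. In particular, this holds for every mixed-integer affine bilevel problem.*

**Proof.** Call a set semilinear if it is a finite union of solution sets of finite systems of weak and strict linear inequalities. By Fourier-Motzkin elimination, this class is closed under Boolean operations and projections. Hence the sets $\Phi_j,G_j$ and the graphs of the $e_j$ on $Y$ are semilinear.

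Step 1. Let $a,b$ be continuous functions with semilinear graphs on a compact set. Suppose that $b\ge0$, and that $a\le0$ wherever $b=0$. Then $a\le\rho b$ for some $\rho>0$. Indeed, the image of $(a,b)$ is a finite union of polytopes, and it suffices to satisfy the inequality at their vertices.

Step 2. Let $j\ge3$, and suppose that the later players are exactly penalized over all $x$. Apply Step 1 on the compact set

$$\{(w,w')\in G_j\times Y:w_{<j}=w'_{<j}\}$$

to $a=f_j(w)-f_j(w')$ and $b=e_j(w')$. Its hypothesis holds by Proposition 3.1(a). We obtain $f_j(w)\le f_j(w')+\rho e_j(w')$, so any $\rho_j>\rho$ penalizes player $j$ exactly over all $x$.

For $j=2$, use $\{\bar w\}$ in place of $G_2$. This gives exact penalization over $\bar x$.

Step 3. By Proposition 3.1(a), the zero set of $e_1$ in $Y$ contains $\bar w$ and is contained in $\Phi_1$. So $\bar w$ locally minimizes $f_1$ on this set. By Step 1, the $\ell_1$-distance to this set is at most a multiple of $e_1$ on $Y$. Proposition 2.1(b) now supplies $\rho_1$. ∎

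## 7 Sufficient optimality conditions

**Theorem 7.1** *Let $\bar w\in\operatorname{cl}\Phi_1$ be regular and satisfy condition* (b) *of Theorem 4.2.*

(i) *If MLPP is mixed-integer affine and $f_1$ is pseudoconvex in the continuous variables, then $\bar w$ is a limiting local solution.*

(ii) *Suppose that, for each system $\sigma$ with $\lambda=1$, the inequalities*

$$\langle\nabla f_1(\bar w),d\rangle\le0,\qquad\langle\nabla h(\bar w),d\rangle\le0\quad(h\in\sigma)$$

*have no nonzero solution $d\in E$. Then there is $c>0$ such that $f_1(w)\ge f_1(\bar w)+c|w-\bar w|$ for all $w\in\Phi_1$ near $\bar w$.*

**Proof.** By (6) and Theorem 4.2, every $w\in\Phi_1$ near $\bar w$ solves a system $\sigma$ with $\lambda=1$.

(i) The members of $\sigma$ are affine, so $\langle\nabla h(\bar w),w-\bar w\rangle=h(w)\le0$. By (10), $\langle\nabla f_1(\bar w),w-\bar w\rangle\ge0$. Pseudoconvexity gives $f_1(w)\ge f_1(\bar w)$.

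(ii) Otherwise there are points $w^n\to\bar w$, different from $\bar w$ and all solving one such system, with $f_1(w^n)-f_1(\bar w)<|w^n-\bar w|/n$. A cluster point of $(w^n-\bar w)/|w^n-\bar w|$ is then a nonzero solution of the displayed inequalities. ∎

## 8 Conclusion and future research

We have extended the Kuhn-Tucker rule of Ye and Zhu to any number of levels under penalty calmness, which for two levels is strictly weaker than their hypotheses. At regular points we have obtained a rule that needs no calmness and characterizes first order stationarity. For bounded mixed-integer linear hierarchies with a pseudoconvex leader's objective, this rule characterizes the limiting local solutions.

The two theorems have different ranges. Example 5.2 is regular but not penalty calm. Conversely, regularity excludes a follower with continuous variables whose solution is an unconstrained minimizer with positive definite Hessian, while Proposition 6.1 allows such followers. Extending Theorem 4.2 to them would require adjoint terms of the kind used in [21], and we have not done this. The family $\mathcal S_1(\bar w)$ can also be very large. In view of the complexity results for multilevel linear programs [18], it would be useful to identify classes for which a small subfamily suffices.
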